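# Request-Based Scheduling for Wireless Federated Learning in $\tilde O(G+G^{2/3}\kappa^{1/3})$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL), an access point trains a model with $K$ devices but has only $N=K/G$ unreliable subchannels. Yang, Liu, Quek, and Poor bounded the number of rounds needed to reach a given duality gap under random, round robin, and proportional fair scheduling. Such a bound must depend on a condition number $\kappa$ of the data, and the best published rates for general smooth losses grow as $\sqrt\kappa$. We introduce a policy under which a group of devices requests the channel only when its loss exceeds a budget set by the access point. If a scheduled packet is decoded with probability at least $q$, the expected duality gap falls from $\Delta_0$ to $\varepsilon$ within
$$O\!\left(\frac{\log 2N}{q}\,\big(G+G^{2/3}\kappa^{1/3}\big)\log\frac{2\Delta_0}{\varepsilon}\right)$$
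rounds, for all smooth convex losses and every partition of the data. Under the three classical policies, every zero-respecting method needs $\Omega(G\kappa^{1/3})$ rounds, so scheduling itself yields a polynomial gain. With one subchannel a request is a single bit, and at fixed relative accuracy our rate is optimal over all scheduling policies and zero-respecting methods.

## I. Introduction

Federated learning lets an access point (AP) fit a model to data that remain on user equipments (UEs). In a wireless cell, the scarce resource is the uplink. Only $N$ of the $K$ UEs can send a vector in one round, and interference destroys some of the packets. The training time therefore depends both on the optimization method and on the rule that assigns the subchannels.

Yang, Liu, Quek, and Poor [1] studied this dependence for regularized linear models under random scheduling (RS), round robin (RR), and proportional fair (PF) scheduling. Their Theorem 1 states that the expected duality gap is below $\varepsilon$ after
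$$\frac{\log(\varepsilon/n)}{\log\big(1-(1-\beta)U\big)}\tag{1}$$
rounds. Here $n$ is the number of samples, $\beta$ is the error level of the local solver, and $U$ is the probability that a given UE is scheduled and decoded. The closely related bounds in [2], [3] contain a further factor that measures the conditioning of the data, and Remark 3 shows that such a factor is necessary. We therefore compare rates through a condition number $\kappa$, defined in (3).

Later progress has followed two lines, one on algorithms and one on scheduling. On the algorithmic side, accelerated primal-dual, variance-reduced, and local-training methods attain rates proportional to $\sqrt\kappa$ with partial participation [4]–[6]. The square root is optimal for general finite sums [7]. Linear models have more structure. Liu et al. [8] solve quadratic problems with $\tilde O(\kappa^{1/3})$ full gradients, and their extensions to other losses assume a Lipschitz Hessian. Karmarkar, O'Carroll, and Sidford [9] obtain the analogous exponent for matrix games, using two-sided matrix-vector products. A full gradient, however, takes at least $G=K/N$ rounds to collect.

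On the scheduling side, several policies favor UEs with large updates or large losses [10]–[12]. To our knowledge, none has been shown to improve on the worst-case order of the accelerated rates. We show that a suitable policy does.

### A. Approach and Summary of Contributions

The AP maintains an ellipsoid in a space that contains the model and a sequence of loss budgets for each group of UEs. It announces the center. If all groups meet their budgets, training advances and no vector is sent. Otherwise one group transmits, and its gradient cuts the ellipsoid. We bound the number of cuts over all groups together, so the cost of the high-curvature directions is not multiplied by $G$.

- We prove the rate in the abstract, as a case of a bound that adapts to the spectrum of the data (Theorem 1). The algorithm needs neither $\kappa$ nor a local solver.
- For balanced data and constant $q$, random grouping makes the rate no worse, up to logarithms, than that of mini-batch Katyusha [5] for all $K$, $N$, and $\kappa$ (Corollary 2).
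- We prove lower bounds for arbitrary policies, for group policies, and for RS, RR, and PF (Theorem 2).

**Table I.** Rounds for a fixed relative accuracy, with $q$ constant and logarithms omitted. The lower bounds concern zero-respecting methods and $\kappa\ge512K$.

| Result | Scheduling | Rounds |
|---|---|---|
| Stochastic primal-dual method [4] | RS | $G+G\sqrt\kappa$ |
| Mini-batch Katyusha [5], balanced data | RS | $G+G\sqrt{\kappa/K}+\sqrt\kappa$ |
| Corollary 1, arbitrary data | requests | $G+G^{2/3}\kappa^{1/3}$ |
| Corollary 2, balanced data | requests | $G+G\sqrt{\kappa/K}+(G\kappa)^{1/3}$ |
| Lower bound | RS, RR, PF | $G\kappa^{1/3}$ |
| Lower bound | any group policy | $G^{2/3}\kappa^{1/3}$ |
| Lower bound | any policy | $G^{2/3}(\kappa/N)^{1/3}$ |

Several ingredients come from earlier work. The phases follow Lan's accelerated level method [13], and Lemma 2 adapts the inscribed ellipsoid method [14]. Dong et al. [15] cut the epigraphs of separate summands to minimize nonsmooth sums with known low-dimensional supports. Letting only a party with a violated constraint speak is familiar from distributed linear programming [16]. The lower bounds distribute Nesterov's chain among the UEs, as in [17], [18].

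Section II gives the model, Section III the algorithm, and Section IV the analysis. Section V concludes. The longer proofs are in the Appendix.

## II. System Model

### A. Network Structure and Propagation Channel

An AP serves $K$ UEs on $N$ subchannels, and $G=K/N$ is an integer. A scheduled UE sends one packet, which holds a vector in $\mathbb R^d$ and two scalars. As in [1], the downlink is error free.

We assume that, conditionally on the past, a scheduled UE is decoded with probability at least $q>0$. Failures of different UEs may be dependent. The Poisson model of [1], which treats rounds as independent, gives $q\approx1/(1+\mathcal V(\theta,\alpha))$ in the notation of that paper. If the node positions are frozen, our results apply conditionally on them, with $q$ determined by the worst link of the cell.

### B. Federated Learning

The samples $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ form the columns of $\mathbf X$ and are divided arbitrarily among the UEs. The primal and dual objectives are
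$$P(\mathbf w)=\frac1n\sum_{i=1}^n\ell_i(\mathbf x_i^T\mathbf w)+\xi r(\mathbf w),\qquad D(\mathbf a)=-\frac1n\sum_{i=1}^n\ell_i^*(-a_i)-\xi r^*\Big(\frac{\mathbf{Xa}}{\xi n}\Big).\tag{2}$$
For a starting point $\mathbf w^0$, put $a_i^0=-\ell_i'(\mathbf x_i^T\mathbf w^0)$ and $\Delta_0=P(\mathbf w^0)-D(\mathbf a^0)$.

### C. Scheduling Policies

RS selects $N$ UEs uniformly at random. RR cycles through $G$ fixed groups of $N$ UEs. PF selects the $N$ UEs whose signal-to-noise ratios are highest relative to their own averages. A *group policy* is any rule that, in each round, schedules UEs from just one of $G$ fixed groups. We study the following group policy.

*Request-based scheduling (RB).* The AP broadcasts a budget for each group. Each UE computes a scalar score, and a group requests the channel if the sum of its scores exceeds its budget. The AP picks any requesting group and serves it until all its members have been decoded.

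RB requires a reliable control channel. For $N=1$ this channel carries one bit per UE and round. For $N>1$ it carries one scalar per UE and round, just as PF consults one channel measurement per UE and round. When $d\ge G$, this traffic is no larger than the payload of the $N$ subchannels.

## III. Distributed Computing and Parameter Update

We use the assumptions of [1], with the convexity of the losses made explicit.

**Assumption 1.** The function $r:\mathbb R^d\to\mathbb R$ is $\zeta$-strongly convex.

**Assumption 2.** Each $\ell_i$ is convex and $1/\mu$-smooth.

Define
$$\mathbf H=\frac{\mathbf{XX}^T}{\mu\xi\zeta n},\qquad \kappa=\operatorname{tr}\mathbf H=\frac{1}{\mu\xi\zeta n}\sum_{i=1}^n\|\mathbf x_i\|^2.\tag{3}$$
For samples of unit norm, $\kappa=1/(\mu\xi\zeta)$ is the usual condition number. (The letter has a different meaning in [1].) Let $\mathbf H_g$ be the part of $\mathbf H$ contributed by the samples of group $g$.

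Dividing $P$ by $\xi\zeta$ changes neither $\mathbf H$ nor any relative gap. We therefore assume $\xi\zeta=1$, so that $h=\xi r$ is 1-strongly convex.

### A. Local Decomposition

Write $P=\sum_{g=1}^Gf_g+h$, where $f_g$ collects the loss terms of group $g$. The tangent of $f_g$ at $\mathbf p$ is
$$\phi_{g,\mathbf p}(\mathbf u)=f_g(\mathbf p)+\nabla f_g(\mathbf p)^T(\mathbf u-\mathbf p).$$
One packet from each member of the group delivers this tangent to the AP. Let $\hat f_g$ be the maximum of the tangents delivered so far, and let $\hat P=\sum_g\hat f_g+h\le P$.

**Lemma 1.** *Let $\mathbf c$ minimize $\hat P$, and put $\underline P=\hat P(\mathbf c)$. There are convex combinations $\bar\phi_g$ of the delivered tangents of $f_g$ such that*
$$\sum_g\bar\phi_g(\mathbf u)+h(\mathbf u)\ge\underline P+\tfrac12\|\mathbf u-\mathbf c\|^2\quad\text{for all }\mathbf u.\tag{4}$$
*Their weights define a dual vector $\mathbf a$ with $D(\mathbf a)\ge\underline P$.*

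*Proof.* We have $0\in\sum_g\partial\hat f_g(\mathbf c)+\partial h(\mathbf c)$. Hence there are convex combinations $\bar\phi_g=\sum_s\theta_{g,s}\phi_{g,\mathbf p_s}$ of tangents active at $\mathbf c$ for which $\mathbf c$ minimizes the left side of (4). Strong convexity gives (4).

For a sample $i$ of group $g$, set $a_i=-\sum_s\theta_{g,s}\ell_i'(\mathbf x_i^T\mathbf p_s)$. The convexity of $\ell_i^*$ and the identity $\ell_i^*(\ell_i'(t))=t\ell_i'(t)-\ell_i(t)$ give $-\frac1n\sum_i\ell_i^*(-a_i)\ge\sum_g\bar\phi_g(\mathbf 0)$. The second term of $D(\mathbf a)$ equals $\min_{\mathbf u}\{h(\mathbf u)+\sum_g\nabla\bar\phi_g^T\mathbf u\}$. Add the two and apply (4). ∎

### B. Parameter Updates

Training proceeds in phases. A phase starts with an integer $\tau\ge1$, a point $\mathbf y_0$, a bound $\overline P\ge P(\mathbf y_0)$, and the objects $\underline P,\mathbf c,\bar\phi_g$ of Lemma 1. These remain fixed during the phase, as do
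$$\Delta=\overline P-\underline P,\qquad\Lambda=\underline P+\frac\Delta2,\qquad\eta=\frac{\Delta}{8G}.$$

The AP works with vectors $\mathbf v=(\mathbf z,\mathbf b_0,\dots,\mathbf b_\tau)$. Here $\mathbf z\in\mathbb R^d$ is a candidate model, and $\mathbf b_j=(b_{g,j})_{g\le G}$ holds the budgets of stage $j$. Put
$$Q(\mathbf v)=\frac\tau\eta\|\mathbf z-\mathbf c\|^2+\frac1{\eta^2}\sum_{j=1}^\tau\|\mathbf b_j-\mathbf b_{j-1}\|^2.$$
A *cut* is an affine function $\psi$ of $\mathbf v$. The phase begins with the $G$ cuts $\bar\phi_g(\mathbf z)-b_{g,0}$. Writing $\mathbf V$ for a Gaussian vector with mean $\mathbf v$ and covariance $\boldsymbol\Sigma\succ0$, the AP solves
$$\begin{aligned}\min_{\mathbf v,\boldsymbol\Sigma}\quad&\Psi(\mathbf v,\boldsymbol\Sigma)=\mathbb E\,Q(\mathbf V)-\log\det\boldsymbol\Sigma\\ \text{subject to}\quad&h(\mathbf z)+\sum_gb_{g,j}\le\Lambda,\qquad j=0,\dots,\tau,\\&\psi(\mathbf v)+\sqrt{\operatorname{Var}\psi(\mathbf V)}\le0\quad\text{for every cut }\psi.\end{aligned}\tag{5}$$
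This is a convex program in $(\mathbf v,\boldsymbol\Sigma^{1/2})$. It involves only first and second moments, so no sampling is needed.

In stage $j\ge1$, with $\mathbf z$ taken from the solution of (5), define
$$\mathbf p=\frac{\tau\mathbf y_{j-1}+\mathbf z}{\tau+1},\qquad e_g=f_g(\mathbf y_{j-1})-\phi_{g,\mathbf p}(\mathbf y_{j-1})\ge0.$$
Group $g$ requests the channel if
$$\phi_{g,\mathbf p}(\mathbf z)-\frac\tau2e_g>b_{g,j}.\tag{6}$$
The left side is a sum of scores that the members compute from their own data. If the group is served, the AP obtains $\phi_{g,\mathbf p}$ and $e_g$ and adds the cut
$$\psi(\mathbf v')=\phi_{g,\mathbf p}(\mathbf z')-\frac\tau2e_g-b'_{g,j}.\tag{7}$$

### C. Federated Learning in Wireless Networks

**Algorithm 1 (FL with request-based scheduling).**

1. Collect the tangents of all groups at $\mathbf w^0$. This counts as $G$ iterations. Set $\mathbf y_0=\mathbf w^0$, $\overline P=P(\mathbf w^0)$, and $\tau=1$.
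2. Start a phase as in Section III-B, with $j=1$. Stop if $\Delta=0$.
3. Perform one *iteration*. Solve (5), and broadcast $\tau$, $\mathbf y_{j-1}$, $\mathbf z$, and $\mathbf b_j$.
   - If no group satisfies (6), set $\mathbf y_j=\mathbf p$ and increase $j$ by one.
   - Otherwise serve one requesting group, add its tangent to $\hat P$, and add the cut (7).
4. Apply the first of the following rules that fits.
   - If $j=\tau+1$, the phase *succeeds*. Set $\mathbf y_0=\mathbf y_\tau$ and $\overline P=\underline P+3\Delta/4$, and go to 2.
   - If $\min\hat P\ge\underline P+\Delta/4$, the phase *succeeds*. Go to 2.
   - If the phase has used $440G\tau$ iterations, double $\tau$ and go to 2.
   - Otherwise go to 3.

The output $(\mathbf w^{(T)},\mathbf a^{(T)})$ after $T$ rounds consists of the current $\mathbf y_0$ and the dual vector of Lemma 1. During step 1 it is $(\mathbf w^0,\mathbf a^0)$.

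## IV. Convergence Analysis

### A. Preliminaries

Let $\mathbf A$ be any symmetric matrix with $\mathbf A\succeq\mathbf H_g$ for all $g$, for example $\mathbf A=\mathbf H$. With $\lambda_i(\mathbf A)$ denoting its eigenvalues, define
$$L(\tau)=\sum_{i=1}^d\log\max\Big\{1,\frac{\lambda_i(\mathbf A)}{\tau^2}\Big\},\qquad\Gamma=\min_{\tau\in[1,\infty)}\{G\tau+L(\tau)\}.\tag{8}$$
The matrix $\mathbf A$ is used only in the analysis.

The first lemma shows that every served request raises the value of (5) by a constant.

**Lemma 2.** *Let $(\mathbf v,\boldsymbol\Sigma)$ solve (5), and let $\psi$ be a nonconstant affine function with $\psi(\mathbf v)\ge0$. Every $(\mathbf v',\boldsymbol\Sigma')$ that is feasible after the cut $\psi$ is added satisfies $\Psi(\mathbf v',\boldsymbol\Sigma')\ge\Psi(\mathbf v,\boldsymbol\Sigma)+1/6$.*

*Proof.* See Appendix A. ∎

The second lemma limits the total rise.

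**Lemma 3.** *Program (5) has a solution whenever Algorithm 1 calls for one. Within a phase, its optimal values differ by at most $72G\tau+L(\tau)$. If the phase defines $\mathbf y_\tau$, then $P(\mathbf y_\tau)\le\underline P+3\Delta/4$.*

*Proof.* See Appendix B. ∎

### B. Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for every $0<\varepsilon\le\Delta_0$, Algorithm 1 achieves*
$$\mathbb E\big[P(\mathbf w^{(T)})-D(\mathbf a^{(T)})\big]\le\varepsilon$$
*whenever*
$$T\ge\Big\lceil\frac{\log2N}{q}\Big\rceil\Big\lceil6300\,\Gamma\log\frac{2\Delta_0}{\varepsilon}\Big\rceil.\tag{9}$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *For every data partition and every grouping, (9) holds with $\Gamma$ replaced by the smallest of*
$$G+2G^{2/3}\kappa^{1/3},\qquad G\max\big\{1,\max_g\|\mathbf H_g\|^{1/2}\big\},\qquad G+\operatorname{rank}(\mathbf X)\log(1+\kappa).$$

*Proof.* For $\mathbf A=\mathbf H$ we have $L(\tau)\le\kappa/\tau^2$, and $\tau=\max\{1,(\kappa/G)^{1/3}\}$ gives the first bound. For the second, take $\mathbf A=\max_g\|\mathbf H_g\|\,\mathbf I$. For the third, take $\mathbf A=\mathbf H$ and $\tau=1$. ∎

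Random groups share much of their curvature, and this permits a smaller $\mathbf A$. Let $\mathbf H^{(k)}$ be the part of $\mathbf H$ held by UE $k$, and put $\bar\kappa=K\max_k\operatorname{tr}\mathbf H^{(k)}$. We call the data balanced if $\bar\kappa=O(\kappa)$.

**Corollary 2.** *Draw the groups once, uniformly at random. Let $0<\delta<1$ and $u=\log(1+5K/\delta)$. With probability at least $1-\delta$ over the grouping, (9) holds with $\Gamma$ replaced by*
$$G+G\sqrt{u\bar\kappa/K}+2(uG\kappa)^{1/3}.$$

*Proof.* See Appendix D. ∎

Since $(G\kappa)^{1/3}\le\max\{G,\sqrt\kappa\}$, for balanced data this is at most the Katyusha rate of Table I, up to logarithms. Corollary 1 holds for the same run.

**Remark 1.** In [1], the gap is evaluated at $\mathbf w(\mathbf a)=\nabla r^*(\mathbf{Xa}/\xi n)$. Theorem 1 covers this choice if $\varepsilon$ is replaced by $\varepsilon/(1+\kappa)$ in (9). Indeed, $-D$ is the sum of a $\mu/n$-strongly convex term and a $\kappa\mu/n$-smooth term. Linearizing the latter at $\mathbf a$ gives a function whose minimum is $-P(\mathbf w(\mathbf a))$. Moving a fraction $1/(1+\kappa)$ of the way to its minimizer shows that $P(\mathbf w(\mathbf a))-D(\mathbf a)\le(1+\kappa)(\max D-D(\mathbf a))$.

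We turn to lower bounds, for which we take $h=\frac12\|\cdot\|^2$ and $\mathbf w^0=\mathbf 0$. Some restriction on the methods is needed, because one real number can encode a whole data set. We use a version of the zero-respecting condition [17]–[19].

Let $C_t$ be the set of coordinates on which some vector decoded in rounds $1,\dots,t$ is nonzero. Call a coordinate set $C$ *closed for UE $k$* if the gradient of that UE's loss maps $\mathbb R^C$ into $\mathbb R^C$. A method is *zero-respecting* if

- its output after round $t$ is supported on $C_t$, and
- the vector sent by UE $k$ in round $t+1$ is supported on every set $C\supseteq C_t$ that is closed for $k$.

Scalar messages are unrestricted, and any number of local gradient or proximal steps is allowed. Algorithm 1 belongs to this class. Its $\mathbf z$ lies in the span of the decoded vectors, because projecting $\mathbf z$ onto that span preserves feasibility in (5) and would otherwise lower $Q$.

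**Theorem 2.** *Let $K\ge2$, $s\ge1$, and $\kappa\ge512Ks$. Suppose that a scheduled UE is decoded with conditional probability at most $q$. In each case below, there is a ridge regression problem with $\operatorname{tr}\mathbf H\le\kappa$ on which every zero-respecting method satisfies*
$$\math E\big[P(\mathbf w^{(T)})-\min P\big]>e^{-9s}\Delta_0\qquad\text{for all }T\le\frac{S}{17}\,(\kappa s^2)^{1/3}.$$

*(a) For an arbitrary policy, $S=K^{2/3}/(qN)$.*

*(b) For a group policy with $G\ge2$, $S=G^{2/3}/q$.*

*(c) For RS, RR, and PF, $S=1/U$. For RR, $U=q/G$. For RS and PF, $U$ is any upper bound on the conditional probability that a given UE is scheduled and decoded in a round.*

*Proof.* See Appendix E. ∎

**Remark 2.** Fix $s$ and let the decoding probability equal $q$. Corollary 1 then matches (b) up to a factor of order $\log2N$, and matches (a) up to a factor of order $N^{1/3}\log2N$. By (c), RB is faster in the worst case than every zero-respecting method under RS or RR, by a factor of order $G^{1/3}/\log2N$. This holds even if those methods may use the control channel. Under PF we have $U\le1/G$, so the factor is at least of order $qG^{1/3}/\log2N$.

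**Remark 3.** Algorithm 2 of [1], started at $\mathbf a=\mathbf 0$ with exact local solutions, is zero-respecting, since such a solution is a proximal step. The instance in (c) with $s=1$ has $n=O(K+\kappa^{1/3})$ and can be scaled so that $\Delta_0=1$. For that instance, (1) would give $O(\log(K+\kappa)/U)$ rounds, whereas $\Omega(\kappa^{1/3}/U)$ are necessary. Thus (1) needs a factor that depends on the data. Such a factor, $\bar s$, is introduced in Appendix B of [1] but is absent from the final recursion there.

### C. Special Cases

We first consider a single subchannel, as in the one-shot scheme of [1].

**Corollary 3.** *If $N=1$, one request bit per UE and round suffices to reach an expected gap $\varepsilon$ in*
$$O\big(q^{-1}(K+K^{2/3}\kappa^{1/3})\log(2\Delta_0/\varepsilon)\big)$$
*rounds. For $\varepsilon=e^{-9}\Delta_0$ and $\kappa\ge512K$, no zero-respecting method under any policy improves this by more than a constant factor.*

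*Proof.* Combine Corollary 1 and Theorem 2(a), with $G=K$. ∎

The accelerated finite-sum rate in this case is $K+\sqrt{K\kappa}$ [5]. Corollary 3 improves it by a factor of order $(\kappa/K)^{1/6}$ throughout the range $\kappa\ge K$.

Without a control channel, the same analysis still applies to the three policies of [1], but the gain from scheduling is lost.

**Corollary 4.** *Under RR with $U=q/G$, or under RS or PF with conditional delivery probability at least $U$, an expected gap $\varepsilon$ is attainable in $O\big(U^{-1}\log(2K)\,(1+\kappa^{1/3})\log(2\Delta_0/\varepsilon)\big)$ rounds.*

*Proof.* Run Algorithm 1 with all $K$ UEs in one group. In every iteration, collect all packets and let the AP evaluate (6). The bound (12) in Appendix C does not depend on the group size, and now $\Gamma\le1+2\kappa^{1/3}$. An iteration ends within $O(\log(2K)/U)$ rounds with conditional probability at least $1/2$. The last step of Appendix C then applies. ∎

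## V. Conclusion

For the learning problem of [1], request-based scheduling reaches a prescribed duality gap in $\tilde O((G+G^{2/3}\kappa^{1/3})/q)$ rounds. This improves the exponent of $\kappa$ in the accelerated rates. It also improves the exponent of $G$ beyond what any zero-respecting method can achieve under RS, RR, or PF.

Two gaps remain. Against arbitrary policies, the upper and lower bounds differ by a factor of order $N^{1/3}\log2N$. They also differ in the accuracy term, which is $\log(\Delta_0/\varepsilon)$ in one and its $2/3$ power in the other. The results concern communication only: the AP solves a convex program in each iteration, the constants are not optimized, and we report no experiments.

## Appendix

### A. Proof of Lemma 2

An invertible linear change of coordinates shifts $\Psi$ by a constant and keeps $Q$ a convex quadratic. We may therefore assume $\boldsymbol\Sigma=\mathbf I$. Put $\mathbf E=(\boldsymbol\Sigma')^{1/2}$ and $\boldsymbol\delta=\mathbf v'-\mathbf v$, and define
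$$\mathbf v''=\frac{\mathbf v+\mathbf v'}2,\qquad\mathbf D=\frac{\mathbf I+6\mathbf E+\mathbf E^2}8,\qquad\boldsymbol\Sigma''=\mathbf D+\frac{\boldsymbol\delta\boldsymbol\delta^T}8.$$

We claim that $(\mathbf v'',\boldsymbol\Sigma'')$ is feasible for the old program. The constraints involving $\Lambda$ hold by convexity. Consider an old cut with gradient $\mathbf n$ and with values $-s$ at $\mathbf v$ and $-s'$ at $\mathbf v'$. Then $\|\mathbf n\|\le s$, $\|\mathbf{En}\|\le s'$, and $|\mathbf n^T\boldsymbol\delta|=|s-s'|$. Hence
$$\mathbf n^T\boldsymbol\Sigma''\mathbf n\le\frac{s^2+6ss'+s'^2+(s-s')^2}8=\Big(\frac{s+s'}2\Big)^2,$$
which proves the claim.

Let $\mathbf Q_2=\frac12\nabla^2Q\succeq0$. We have
$$Q(\mathbf v'')=\tfrac12\big(Q(\mathbf v)+Q(\mathbf v')\big)-\tfrac14\boldsymbol\delta^T\mathbf Q_2\boldsymbol\delta,\qquad\mathbf D\preceq\tfrac12(\mathbf I+\mathbf E^2).$$
Since $\mathbb E\,Q(\mathbf V)=Q(\mathbf v)+\operatorname{tr}(\mathbf Q_2\boldsymbol\Sigma)$, the value of $\mathbb E\,Q$ at the new pair is at most the average of its values at the two given pairs. The optimality of $(\mathbf v,\mathbf I)$ now gives
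$$\Psi(\mathbf v',\boldsymbol\Sigma')-\Psi(\mathbf v,\mathbf I)\ge2\log\frac{\det\boldsymbol\Sigma''}{\det\mathbf E}.$$

Let $\mathbf n\ne\mathbf 0$ be the gradient of the new cut. Then $\|\mathbf{En}\|\le-\psi(\mathbf v')\le-\mathbf n^T\boldsymbol\delta$, so $\|\mathbf E^{-1}\boldsymbol\delta\|\ge1$. Write $\chi(t)=(1+6t+t^2)/8$, and note that $\chi(t)\ge t$. Diagonalizing $\mathbf E$ shows that $\boldsymbol\delta^T\mathbf D^{-1}\boldsymbol\delta\ge t^2/\chi(t)$ for some eigenvalue $t$ of $\mathbf E$. Therefore
$$\frac{\det\boldsymbol\Sigma''}{\det\mathbf E}=\frac{\det\mathbf D}{\det\mathbf E}\Big(1+\frac{\boldsymbol\delta^T\mathbf D^{-1}\boldsymbol\delta}8\Big)\ge\frac{\chi(t)}t+\frac t8=\frac{1+6t+2t^2}{8t}\ge\frac{3+\sqrt2}4.$$
Finally, $2\log\frac{3+\sqrt2}4>0.19>1/6$. ∎

### B. Proof of Lemma 3

*Completed stages.* Suppose that stages $1,\dots,J$ are complete, where $J\le\tau$. Let $e_{g,j}$ be the value of $e_g$ in the iteration that defined $\mathbf y_j$. No group satisfied (6) in that iteration. Since tangents are affine,
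$$(\tau+1)f_g(\mathbf y_j)=\tau\big(f_g(\mathbf y_{j-1})-e_{g,j}\big)+\phi_{g,\mathbf y_j}(\mathbf z)\le\tau f_g(\mathbf y_{j-1})-\frac\tau2e_{g,j}+b_{g,j}.$$
Put $\pi_j=P(\mathbf y_j)-\Lambda$. Summing over $g$, and using the convexity of $h$ and the first constraint in (5), we obtain
$$(\tau+1)\pi_j\le\tau\pi_{j-1}-\frac\tau2\sum_ge_{g,j}.$$
As $\pi_0\le\Delta/2$ and $(\tau/(\tau+1))^\tau\le1/2$, the case $J=\tau$ gives $\pi_\tau\le\Delta/4$. This is the last assertion of the lemma. Also $\pi_j\ge-\Delta/2$ for all $j$, so summing over $j$ gives
$$\sum_{j=1}^J\sum_ge_{g,j}\le\frac2\tau\Big(\tau(\pi_0-\pi_J)-\sum_{j=1}^J\pi_j\Big)\le3\Delta.\tag{10}$$

*A lower bound on $\Psi$.* Put
$$\Psi_0=d+G\tau-d\log(\eta/\tau)-2G(\tau+1)\log\eta.$$
For a feasible pair, write $\mathbf V=(\mathbf Z,\mathbf B_0,\dots,\mathbf B_\tau)$. Pass to the coordinates $\mathbf Z$, $B_{g,0}-\bar\phi_g(\mathbf Z)$, and $B_{g,j}-B_{g,j-1}$. This map has determinant one. By Hadamard's inequality, $\det\boldsymbol\Sigma$ is at most the product of the variances of these coordinates.

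By the initial cuts and (4), the standard deviations of the $G$ variables $B_{g,0}-\bar\phi_g(\mathbf Z)$ sum to at most
$$\sum_g\big(b_{g,0}-\bar\phi_g(\mathbf z)\big)\le\Lambda-\underline P=4G\eta.$$
The product of their variances is therefore at most $(16\eta^2)^G$. Applying $t-\log t\ge1$ to the scaled variance of each remaining coordinate gives
$$\Psi\ge\Psi_0-G\log16\ge\Psi_0-3G.$$
On a feasible sublevel set of $\Psi$, the same estimates bound all means and variances and keep $\det\boldsymbol\Sigma$ away from zero. Such sets are thus compact, and (5) has a solution whenever it is feasible.

*A feasible pair.* Let $\mathbf M$ be obtained from $\mathbf A$ by raising all eigenvalues below $\tau^2$ to $\tau^2$. Then $\mathbf M\succeq\mathbf H_g$, $\mathbf M\succeq\tau^2\mathbf I$, and $\log\det(\mathbf M/\tau^2)=L(\tau)$. Assumption 2 gives
$$f_g(\mathbf y+\mathbf x)\le f_g(\mathbf y)+\nabla f_g(\mathbf y)^T\mathbf x+\tfrac12\mathbf x^T\mathbf{Mx}.$$
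For any affine $\phi\le f_g$, subtract $\phi(\mathbf y+\mathbf x)$ and minimize over $\mathbf x$. This yields
$$\|\nabla f_g(\mathbf y)-\nabla\phi\|_{\mathbf M^{-1}}^2\le2\big(f_g(\mathbf y)-\phi(\mathbf y)\big).\tag{11}$$

Consider any call to (5), made when $J<\tau$ stages are complete. Let $\mathbf u$ minimize the current $\hat P$. The phase has not ended, so $\hat P(\mathbf u)<\underline P+\Delta/4$. By (4), $\|\mathbf u-\mathbf c\|^2\le\Delta/2=4G\eta$.

Define the slopes $\mathbf s_{g,0}=\nabla\bar\phi_g$ and $\mathbf s_{g,j}=\nabla f_g(\mathbf y_{\min\{j-1,J\}})$ for $1\le j\le\tau$. Take
$$\mathbf Z\sim\mathcal N(\mathbf u,\eta\tau\mathbf M^{-1}),\qquad B_{g,j}=\hat f_g(\mathbf u)+2\eta+\mathbf s_{g,j}^T(\mathbf Z-\mathbf u)+\eta\gamma_{g,j},$$
where the $\gamma_{g,j}$ are standard normal variables, independent of each other and of $\mathbf Z$. We check the three kinds of constraint.

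- The constraints involving $\Lambda$ hold because $\hat P(\mathbf u)+2G\eta\le\Lambda$.
- An initial cut has mean at most $-2\eta$ and standard deviation $\eta$.
- A cut (7) from stage $j\le J+1$ has mean at most $-\tau e_g/2-2\eta$. By (11) at $\mathbf y_{j-1}$, its variance is
$$\eta\tau\|\nabla\phi_{g,\mathbf p}-\mathbf s_{g,j}\|^2_{\mathbf M^{-1}}+\eta^2\le2\eta\tau e_g+\eta^2\le(\tau e_g/2+2\eta)^2.$$

Hence the pair is feasible.

*Its value.* By (4), $\sum_g(f_g(\mathbf y_0)-\bar\phi_g(\mathbf y_0))\le\Delta$. Combining this with (10) and (11) gives
$$\sum_{j=1}^\tau\sum_g\|\mathbf s_{g,j}-\mathbf s_{g,j-1}\|^2_{\mathbf M^{-1}}\le2\Delta+6\Delta=64G\eta.$$
The increments $B_{g,j}-B_{g,j-1}$ have mean zero, and $\tau^2\operatorname{tr}\mathbf M^{-1}\le d$. Thus
$$\mathbb E\,Q\le(4G\tau+d)+(64G\tau+2G\tau).$$
Moreover,
$$\log\det\boldsymbol\Sigma=d\log(\eta/\tau)-L(\tau)+2G(\tau+1)\log\eta.$$
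It follows that $\Psi\le\Psi_0+69G\tau+L(\tau)$. Together with the lower bound, this proves the lemma. ∎

### C. Proof of Theorem 1

By Lemma 3, the inequality $\overline P\ge P(\mathbf y_0)$ is maintained. By Lemma 1, the duality gap of the output is at most the current $\Delta$. Initially $\Delta=\Delta_0$. A successful phase multiplies $\Delta$ by at most $3/4$, and no phase increases it.

By (6), each new cut is positive at the current $\mathbf v$. Lemmas 2 and 3 show that at most $6(72G\tau+L(\tau))$ cuts in a phase are followed by another call to (5). A phase therefore has at most
$$432G\tau+6L(\tau)+1+\tau$$
iterations.

Suppose that $\tau\ge\Gamma/G$. Then $\tau$ is at least the minimizer in (8), so $L(\tau)\le\Gamma\le G\tau$. Even without the iteration limit, the phase would succeed within $440G\tau$ iterations, so $\tau$ is not doubled.

Consequently $\tau<2\Gamma/G$ throughout. Every phase has at most $880\Gamma$ iterations, and all unsuccessful phases together have at most $880\Gamma$. Since $G\le\Gamma$, the gap after $I$ iterations is at most
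$$\Delta_0\Big(\frac34\Big)^{(I-G)/(880\Gamma)-2}\le2\Delta_0\exp\Big(-\frac{I}{3100\,\Gamma}\Big).\tag{12}$$
This holds for every realization of the channel. If the algorithm stops, its gap is zero, and we count each later round as an iteration.

Divide time into blocks of $F=\lceil\log(2N)/q\rceil$ rounds. Given the past, the iteration pending at the start of a block ends within that block with probability at least $1-N(1-q)^F\ge1/2$. Let $I_T$ be the number of iterations completed in $T$ rounds, and put $x=1/(3100\Gamma)$. Conditioning block by block gives
$$\mathbb E\,e^{-xI_T}\le\Big(\frac{1+e^{-x}}2\Big)^{\lfloor T/F\rfloor}\le\exp\Big(-\frac{\lfloor T/F\rfloor}{6300\,\Gamma}\Big).$$
Substituting into (12) proves the theorem. ∎

### D. Proof of Corollary 2

Assume $\bar\kappa>0$, as the other case is immediate. Put $\mathbf W=\mathbf H/G+(\bar\kappa/K)\mathbf I$ and $\mathbf Y_k=\mathbf W^{-1/2}\mathbf H^{(k)}\mathbf W^{-1/2}$. Then $\mathbf Y_k\succeq0$ and $\operatorname{tr}\mathbf Y_k\le1$. The matrix $\bar{\mathbf Y}=G^{-1}\sum_k\mathbf Y_k$ satisfies $\bar{\mathbf Y}\preceq\mathbf I$ and $\operatorname{tr}\bar{\mathbf Y}\le N$.

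We use two published facts.

- For independent random symmetric matrices, $\mathbb E\operatorname{tr}\exp(\sum_i\mathbf S_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{\mathbf S_i})$ [20, Lemma 3.4].
- The expectation of $\operatorname{tr}\exp$ of a sum sampled without replacement is at most its expectation for sampling with replacement [21].

Since $e^{\mathbf Y_k}\preceq\mathbf I+(e-1)\mathbf Y_k$, these facts give, for each group $g$,
$$\mathbb E\operatorname{tr}\exp(\mathbf W^{-1/2}\mathbf H_g\mathbf W^{-1/2})\le\operatorname{tr}\exp((e-1)\bar{\mathbf Y})\le d+5N.$$
The trace on the left is at least $d-1+\exp\|\mathbf W^{-1/2}\mathbf H_g\mathbf W^{-1/2}\|$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\mathbf H_g\preceq u\mathbf W$ for all $g$.

Take $\mathbf A=u\mathbf W$. If $\tau^2\ge u\bar\kappa/K$, then $L(\tau)\le u\kappa/(G\tau^2)$. The choice $\tau=\max\{1,\sqrt{u\bar\kappa/K},(u\kappa/G^2)^{1/3}\}$ completes the proof. ∎

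### E. Proof of Theorem 2

*One chain.* For an integer $1\le J\le K$ chosen below, put $m=\lfloor(\kappa s^2/8J)^{1/3}\rfloor$. Then
$$m\ge\tfrac14(\kappa s^2/J)^{1/3}\ge2s.$$
Set $\delta=s/m\le1/2$, $\rho=1-\delta$, $\sigma=\rho/\delta^2\ge2$, and $\omega=(2+\rho)/\sqrt\delta$. On the coordinates $w_0,\dots,w_{2m}$, consider
$$\Phi(\mathbf w)=\frac12(w_0-\omega)^2+\frac\sigma2\Big[(\sqrt\delta\,w_0-w_1)^2+\sum_{i=2}^{2m}(w_{i-1}-w_i)^2+\delta w_{2m}^2\Big]+\frac12\|\mathbf w\|^2.$$
Call the squares that precede the regularizer *links* $0,\dots,2m+1$. After scaling by $n$, each link is the squared loss of one sample. Together the links contribute at most $5m\sigma\le5m^3/s^2$ to $\operatorname{tr}\mathbf H$.

Using $\sigma\delta^2=\rho$, one checks that $\nabla\Phi$ vanishes at $w_0=\delta^{-1/2}$, $w_i=\rho^i$ for $i\ge1$. The initial duality gap of the chain is $\omega^2/2\le9m/2$. If $w_i=0$ for all $i>m$, strong convexity and $\rho\ge4^{-\delta}$ give
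$$\Phi(\mathbf w)-\min\Phi\ge\frac m2\rho^{4m}\ge\frac m2e^{-6s}\ge\frac{e^{-6s}}9\cdot\frac{\omega^2}2.\tag{13}$$

*The instance.* Take $J$ copies of the chain on disjoint coordinates. Then $\operatorname{tr}\mathbf H\le\kappa$ and $\Delta_0=J\omega^2/2$. We assign the links so that each UE holds links of at most one chain and never holds two consecutive links. A UE without links receives one zero sample.

In each chain, consider the shortest prefix $\{0,\dots,i-1\}$ that contains that chain's part of $C_t$. The union of these prefixes is closed for every UE that does not hold the next link, numbered $i$, of its chain. For the holder, the union becomes closed once coordinate $i$ is added. A prefix therefore grows by at most one per round, and only when the holder of its next link is decoded.

Let $R_T$ be the total length of the prefixes after $T$ rounds. If $\mathbb ER_T\le Jm/2$, then in expectation at least $J/2$ chains have a prefix of length at most $m$. By (13), the expected suboptimality is then at least $e^{-6s}\Delta_0/18>e^{-9s}\Delta_0$. It thus suffices to show that
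$$\mathbb ER_T\le\tfrac18J^{2/3}(\kappa s^2)^{1/3}.\tag{14}$$

*Case (a).* Take $J=\lfloor K/2\rfloor\ge K/3$, and alternate the links of each chain between its own two UEs. Then $\mathbb ER_T\le qNT$. Since $8\cdot3^{2/3}<17$, this gives (14).

*Case (b).* Take $J=\lfloor G/2\rfloor\ge G/3$, and make the same assignment using at most one UE from each group. At most one UE holding links is scheduled per round. Hence $\mathbb ER_T\le qT$, and (14) follows.

*Case (c).* Take $J=1$. Number the UEs in the order in which RR serves them, and give link $i$ to UE $K-(i\bmod K)$. Under RS and PF, $\mathbb ER_T\le UT$.

Under RR, the holder of link $0$ is first scheduled in round $G$. Each link lies in the same group as its predecessor, or in the group served just before that one. The rounds in which the holder of the next link is scheduled are therefore at least $\max\{1,G-1\}\ge G/2$ apart. So $\mathbb ER_T\le2qT/G=2UT$. For all three policies, (14) follows. ∎
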